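\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\Z}{\mathcal Z}

\title{A short proof of the limit theorem for multiple change-point $U$-statistics under weak dependence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the main theorem of \cite{neh25}, a functional limit theorem for the multi-sample $U$-statistic process used to test for $k$ changes in an absolutely regular time series. The degenerate part of the process is handled by truncating the kernel, computing one high moment, and summing over all positions of the cut points. No increment estimate, chaining, coupling construction or martingale inequality is needed for this, and the argument is the same for every $k$. The convergence holds in the uniform norm, without any positivity condition on the long-run covariances.
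\end{abstract}

\section{Introduction}

A change-point test decides whether the law of a series of observations stays the same over time. When the dates of the possible changes are unknown, the test scans all of them, and its critical values come from a limit theorem that is uniform in these dates.

The subject goes back to \cite{page}. For independent data, \cite{ch} obtain the limit of the two-sample $U$-statistic process, while \cite{ora} and \cite{dor} use $U$-statistics for several changes. For weakly dependent data, \cite{dfgw} and \cite{neh22} treat one change, and \cite{rw} treat a changed segment. \cite{neh25} allow any fixed number $k$ of changes. Their tests are built on the process
\[
n^{-3/2}\sum_{l=1}^{k}\ \sum_{i=[nt_{l-1}]+1}^{[nt_l]}\ \sum_{j=[nt_l]+1}^{[nt_{l+1}]}\{h(X_i,X_j)-\theta\},\qquad 0<t_1<\dots<t_k<1,
\]
where $h$ is a kernel and $\theta$ a centring constant. Their Theorem 1 gives its Gaussian limit under the null hypothesis, for geometrically absolutely regular data and any measurable kernel with moments of order $2+\delta$. This is the theorem proved here.

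The decomposition of \cite{hoef} splits the process into a linear part, which is a function of ordinary partial sums, and a degenerate part. The difficulty is to show that the degenerate part is small uniformly in $(t_1,\dots,t_k)$. The usual argument has three stages: a second moment bound, a bound on the increments of the process, and a maximal inequality. \cite{dfgw} finish with Theorem 10.2 of \cite{bil}, an inequality for sums with one index. \cite{neh25} follow this route and write its last stage for $k=2$. \cite{rw} combine the covariance inequality of \cite{yos} with a dyadic decomposition. For one-sample $U$-statistics, \cite{gir23} uses coupling with independent blocks and martingales, and \cite{gir26} uses truncation, increment bounds and an inequality of Rademacher--Menshov type.

Our observation is that the second and third stages can be dropped. The process takes at most $n^k$ values on its parameter set. For a bounded degenerate kernel, a direct count shows that the sum over \emph{any} set of pairs $(i,j)$ has $L^m$ norm $O(n\log n)$, for every even $m$. Bounding the maximum by the sum of the $m$th powers then costs only a factor $n^{k/m}$. Truncating the kernel costs a factor $n^{1/(2+\delta)}$. For large $m$ the product is $o(n^{3/2})$, as required.

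The separate ingredients are known. We truncate and then recentre the kernel as \cite{gir23,gir26} does. Our count is a crude form of the one used for second moments by \citet[Lemma 3]{arc} and \citet[Proposition 5.2]{gir26}; the latter paper is the closest in method. A bound for products of degenerate kernels with an isolated index also appears in \citet[Lemma A.5]{liu}. The linear part is treated in the standard way, as in \cite{dfgw} and \cite{neh25}. All these steps are proved below. Apart from textbook facts on weak convergence, we quote only the classical invariance principle for real-valued mixing sequences, which the original proof also quotes and which plays no role for the degenerate part.

Section 2 fixes the notation and Section 3 states the results. Section 4 comments on the method, and the proofs are in Section 5.

\section{Definitions and assumptions}

We work under the null hypothesis $\mathcal H_0$ that the real observations $X_1,X_2,\dots$ have a common distribution function $F$. Their coefficients of absolute regularity are
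\[
\beta(q)=\sup_{j\ge1}\E\Big\{\sup_{B\in\sigma(X_i,\,i\ge j+q)}\big|\mathbb P(B\mid X_1,\dots,X_j)-\mathbb P(B)\big|\Big\},\qquad q\ge1 .
\]
Fix an integer $k\ge1$ and a Borel kernel $h:\mathbb R^2\to\mathbb R$. There are two assumptions.
\begin{itemize}
\item[(A1)] The sequence $(X_i)$ is strictly stationary, and $\beta(q)=O(\tau^q)$ for some $\tau\in(0,1)$.
\item[(M)] For some $\delta>0$,
\[
M:=\max\Big\{\sup_{i<j}\E|h(X_i,X_j)|^{2+\delta},\ \iint|h(x,y)|^{2+\delta}\,dF(x)\,dF(y)\Big\}<\infty .
\]
\end{itemize}
Put
\[
\theta=\iint h\,dF\,dF,\qquad h_1(x)=\int h(x,y)\,dF(y)-\theta,\qquad h_2(y)=\int h(x,y)\,dF(x)-\theta .
\]
By Fubini's theorem and Jensen's inequality, $h_1$ and $h_2$ are centred elements of $L^{2+\delta}(F)$. For an $F\otimes F$-integrable Borel kernel $f$, let
\[
\pi f(x,y)=f(x,y)-\int f(x,v)\,dF(v)-\int f(u,y)\,dF(u)+\iint f\,dF\,dF .
\]
This makes sense for $x$ and $y$ outside an $F$-null set, so $\pi f(X_i,X_j)$ is defined almost surely. Hoeffding's decomposition reads
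\begin{equation}\label{hoef}
h(x,y)-\theta=h_1(x)+h_2(y)+\pi h(x,y).
\end{equation}
A bounded kernel is \emph{degenerate} if its $F$-integral in either variable vanishes for every value of the other. If $|f|\le T$, then $\pi f$ is degenerate and $|\pi f|\le4T$. For a finite set $A$ of pairs of indices, write
\[
U_A(f)=\sum_{(i,j)\in A}f(X_i,X_j).
\]

Let $\Theta_k=\{t\in[0,1]^k:0<t_1<\dots<t_k<1\}$, and let $[\cdot]$ be the integer part. For $t\in\Theta_k$, set $t_0=0$, $t_{k+1}=1$ and $n_l=[nt_l]$. The process under study is
\begin{equation}\label{Zn}
\Z_n(t)=n^{-3/2}\sum_{l=1}^{k}\ \sum_{i=n_{l-1}+1}^{n_l}\ \sum_{j=n_l+1}^{n_{l+1}}\{h(X_i,X_j)-\theta\},\qquad t\in\Theta_k,
\end{equation}
with $\Z_n=0$ on the rest of $[0,1]^k$. \cite{neh25} start the first block at $i=2$, which amounts to taking $n_0=\min(1,n_1)$ in place of $n_0=0$. Everything below holds for both choices.

Finally, for $p,r\in\{1,2\}$, let
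\[
\sigma_{pr}=\E[h_p(X_1)h_r(X_1)]+2\sum_{q=1}^\infty\E[h_p(X_1)h_r(X_{1+q})],\qquad
\Sigma_{pr}=\frac{\sigma_{pr}+\sigma_{rp}}2 .
\]

\section{Asymptotics}

\subsection{Results for general kernels}

Let $\ell^\infty([0,1]^k)$ be the space of bounded functions on $[0,1]^k$ with the uniform norm.

\begin{thm}\label{th1}
Suppose that (A1) and (M) hold. Then the series $\sigma_{pr}$ converge absolutely and the matrix $\Sigma$ is nonnegative definite. Let $W=(W_1,W_2)$ be a centred two-dimensional Brownian motion with $\operatorname{Cov}(W_p(s),W_r(s'))=\min(s,s')\Sigma_{pr}$. Then $\Z_n$ converges in distribution in $\ell^\infty([0,1]^k)$ to the process $\Z$ which vanishes outside $\Theta_k$ and is given on $\Theta_k$ by
\[
\Z(t)=\sum_{l=1}^k\Big\{(t_{l+1}-t_l)\big[W_1(t_l)-W_1(t_{l-1})\big]+(t_l-t_{l-1})\big[W_2(t_{l+1})-W_2(t_l)\big]\Big\}.
\]
\end{thm}

\noindent\textbf{Proof} - The proof is given in Section 5.

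\begin{rem}
This contains Theorem 1 of \cite{neh25}. That statement also assumes $\sigma_{pr}>0$ and a condition (A2) on auxiliary sequences, and we need neither. It gives the covariance of $W(1)$ as $(\sigma_{pr})$. Since a covariance matrix is symmetric, this presupposes $\sigma_{12}=\sigma_{21}$, and then $(\sigma_{pr})=\Sigma$. Otherwise the symmetrization is necessary.
\end{rem}

\begin{rem}
The uniform norm raises no measurability problem. Indeed, $\Z_n$ takes its values in a finite-dimensional space of step functions, and $\Z$ is a continuous linear image of $W\in C[0,1]^2$. By the continuous mapping theorem, $\sup_t|\Z_n(t)|$ and $\int\Z_n^2(t)\,dt$ converge in distribution to $\sup_t|\Z(t)|$ and $\int\Z^2(t)\,dt$.
\end{rem}

\subsection{Results for antisymmetric kernels}

Kernels such as $x-y$ and $\operatorname{sign}(y-x)$ have $\sigma_{12}=-\sigma_{11}\le0$. Theorem \ref{th1} covers them because it has no positivity condition.

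\begin{cor}
Suppose that (A1) and (M) hold and that $h(x,y)=-h(y,x)$. Then the limit of $\Z_n$ has on $\Theta_k$ the representation
\[
\sqrt{\sigma_{11}}\sum_{l=1}^k\Big\{(t_{l+1}-t_l)\big[W_0(t_l)-W_0(t_{l-1})\big]-(t_l-t_{l-1})\big[W_0(t_{l+1})-W_0(t_l)\big]\Big\},
\]
where $W_0$ is a standard Brownian bridge.
\end{cor}

\noindent\textbf{Proof} - Here $\theta=0$ and $h_2=-h_1$, so we may take $W_1=-W_2=\sqrt{\sigma_{11}}\,B$ with $B$ a standard Brownian motion. Each summand of $\Z$ is unchanged when $B(s)$ is replaced by $W_0(s)=B(s)-sB(1)$. \hfill$\Box$

\section{Concluding remarks}

The proof uses nothing about the sets of pairs in (\ref{Zn}) except their number. This is why $k$ changes are no harder than one. It also means that the bound on the degenerate part, Proposition \ref{rest}, applies to any scan over polynomially many sets of pairs, such as moving windows of all widths.

The simplification relies on the fast decay of $\beta$ granted by (A1). The longer arguments recalled in the introduction remain useful for slow polynomial rates. The separate statements of \cite{neh25} under alternatives are not considered here.

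\section{Appendix: Proofs of the results}

Assumptions (A1) and (M) are in force throughout.

\subsection{Some useful results}

The following invariance principle is used only for the linear part.

\begin{prop}[\citealp{oy}]\label{fclt}
Let $(\xi_i)$ be a strictly stationary sequence of centred real random variables with $\E|\xi_1|^{2+\delta}<\infty$, whose strong mixing coefficients satisfy $\sum_q\alpha(q)^{\delta/(2+\delta)}<\infty$. Then the series $v=\E\xi_1^2+2\sum_{q\ge1}\E\xi_1\xi_{1+q}$ converges, $v\ge0$, and the process $n^{-1/2}\sum_{i\le[ns]}\xi_i$ converges in distribution in $D[0,1]$ to $\sqrt v\,B$, where $B$ is a standard Brownian motion.
\end{prop}

The result is usually stated for $v>0$. For $v=0$, apply it to $\xi_i+\varepsilon\eta_i$ and to $\varepsilon\eta_i$, where $(\eta_i)$ is an independent standard Gaussian white noise; then subtract and let $\varepsilon\to0$.

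The next lemma is a standard restatement of the definition of $\beta$ \citep[see, e.g.,][]{ebe}.

\begin{lem}\label{tv}
Let $I_1,\dots,I_d$ be nonempty finite sets of indices with $\min I_{r+1}-\max I_r\ge q$ for $r<d$. Put $V_r=(X_i)_{i\in I_r}$, and let $V_1^*,\dots,V_d^*$ be independent, with $V_r^*$ distributed as $V_r$. For every Borel function $\varphi$ with $|\varphi|\le1$,
\[
\big|\E\varphi(V_1,\dots,V_d)-\E\varphi(V_1^*,\dots,V_d^*)\big|\le2(d-1)\beta(q).
\]
\end{lem}

\noindent\textbf{Proof} - Condition on the observations up to time $\max I_1$. The total variation distance between the conditional and unconditional laws of $(V_2,\dots,V_d)$ has mean at most $\beta(q)$. So making $V_1$ independent of $(V_2,\dots,V_d)$ changes the expectation by at most $2\beta(q)$. Now fix the value of $V_1$ and use induction on $d$. \hfill$\Box$

\subsection{Preliminaries}

Lemma \ref{mom} and Proposition \ref{rest} form the whole treatment of the degenerate part.

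\begin{lem}\label{mom}
For every even $m\ge2$ there is a constant $C_m$ such that
\[
\big\{\E\,U_A(f)^m\big\}^{1/m}\le C_m\,n\log n
\]
for all $n\ge2$, all $A\subset\{1,\dots,n\}^2$ and all degenerate kernels $f$ with $|f|\le1$.
\end{lem}

\noindent\textbf{Proof} - Expanding the power gives at most $n^{2m}$ terms
\[
\E\big[f(X_{i_1},X_{i_2})\cdots f(X_{i_{2m-1}},X_{i_{2m}})\big],
\]
each bounded by $1$ in absolute value. Let $q\ge1$ be an integer. Call an entry of the list $(i_1,\dots,i_{2m})$ \emph{isolated} if it differs by at least $q$ from each of the other $2m-1$ entries.

Suppose that the list has an isolated entry $i$. Apply Lemma \ref{tv} to three groups: the entries below $i$, the entry $i$, and the entries above $i$ (an empty group is omitted). Once the groups are independent, the expectation is zero, because $X_i$ occurs in only one argument of one factor and $f$ is degenerate. So the term is at most $4\beta(q)$ in absolute value.

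Suppose that no entry is isolated, and sort the list as $a_1\le\dots\le a_{2m}$. Then every entry is at distance less than $q$ from one of its neighbours. There are at most $n^m$ choices for $a_2,a_4,\dots,a_{2m}$, and then at most $2q$ choices for each of $a_1,a_3,\dots,a_{2m-1}$. So there are at most $(2m)!\,(2nq)^m$ such lists before sorting. Altogether,
\[
\E\,U_A(f)^m\le4n^{2m}\beta(q)+(2m)!\,(2nq)^m .
\]
Take $q=\lceil m\log n/\log(1/\tau)\rceil$, for which $\beta(q)=O(n^{-m})$. \hfill$\Box$

\begin{prop}\label{rest}
For each $n$, let $\mathcal C_n$ be a nonempty family of at most $n^k$ subsets of $\{(i,j):1\le i<j\le n\}$. Then
\[
n^{-3/2}\,\E\max_{A\in\mathcal C_n}|U_A(\pi h)|\longrightarrow0 .
\]
\end{prop}

\noindent\textbf{Proof} - Let $T=n^{1/(2+\delta)}$, $h'=h\mathbf 1_{\{|h|\le T\}}$ and $h''=h-h'$, so that $\pi h=\pi h'+\pi h''$. We have $|h''|\le|h|^{2+\delta}T^{-1-\delta}=|h|^{2+\delta}T/n$. By (M), for $i<j$, each of the four terms defining $\pi h''(X_i,X_j)$ therefore has $L^1$ norm at most $MT/n$. Hence
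\[
\E\max_{A\in\mathcal C_n}|U_A(\pi h'')|\le\sum_{1\le i<j\le n}\E|\pi h''(X_i,X_j)|\le4MnT .
\]
The kernel $\pi h'$ is degenerate and bounded by $4T$. For even $m$, Jensen's inequality and Lemma \ref{mom} give
\[
\E\max_{A\in\mathcal C_n}|U_A(\pi h')|\le\Big\{\sum_{A\in\mathcal C_n}\E\,U_A(\pi h')^m\Big\}^{1/m}\le4C_m\,n^{k/m}\,nT\log n .
\]
Fix $m$ so large that $k/m+1/(2+\delta)<1/2$. Both bounds are then $o(n^{3/2})$. \hfill$\Box$

\bigskip
The linear part depends on the partial sums
\[
S_n(s)=n^{-1/2}\sum_{i=1}^{[ns]}\big(h_1(X_i),h_2(X_i)\big),\qquad s\in[0,1].
\]
Their joint convergence is classical. We derive it from the scalar case for completeness.

\begin{prop}\label{lin}
The series $\sigma_{pr}$ converge absolutely, $\Sigma$ is nonnegative definite, and $S_n$ converges in distribution to $W$ in $(D[0,1])^2$.
\end{prop}

\noindent\textbf{Proof} - Let $Y=h_p(X_1)h_r(X_{1+q})$ and $K=\max_{j=1,2}\E|h_j(X_1)|^{2+\delta}$. Then $\E|Y|^{1+\delta/2}\le K$ by the Cauchy--Schwarz inequality. If the two factors are made independent, this bound still holds and the mean is zero. Lemma \ref{tv}, applied to $T^{-1}Y\mathbf 1_{\{|Y|\le T\}}$, thus gives $|\E Y|\le2T\beta(q)+2KT^{-\delta/2}$ for every $T>0$. With $T=\tau^{-q/2}$ this is summable in $q$.

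For $a\in\mathbb R^2$, Proposition \ref{fclt} applies to $\xi_i=a_1h_1(X_i)+a_2h_2(X_i)$, since $\alpha(q)\le\beta(q)$, and here $v=a^\top\Sigma a$. So $\Sigma$ is nonnegative definite, and $S_n$ is tight because both its coordinates are. By the Cram\'er--Wold device, each increment $S_n(s')-S_n(s)$, $s<s'$, converges in law to $\mathcal N(0,(s'-s)\Sigma)$.

Given increments over finitely many consecutive intervals, delete the first $[n^{1/4}]$ summands of each. This changes them by $O(n^{-1/4})$ in $L^1$, and by Lemma \ref{tv} the shortened increments are asymptotically independent. So the finite-dimensional distributions of $S_n$ converge to those of $W$. \hfill$\Box$

\subsection{Proof of Theorem \ref{th1}}

The assertions on $\sigma_{pr}$ and $\Sigma$ are part of Proposition \ref{lin}. For a bounded function $w=(w_1,w_2)$ on $[0,1]$ and $u=(u_0,\dots,u_{k+1})\in[0,1]^{k+2}$, put
\[
\Phi(w,u)=\sum_{l=1}^k\Big\{(u_{l+1}-u_l)\big[w_1(u_l)-w_1(u_{l-1})\big]+(u_l-u_{l-1})\big[w_2(u_{l+1})-w_2(u_l)\big]\Big\}.
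\]
For $t\in\Theta_k$, let $u(t)=(t_0,\dots,t_{k+1})$ and $u^{(n)}(t)=(n_0/n,\dots,n_{k+1}/n)$. These vectors differ by at most $1/n$ in each coordinate, and $\Z(t)=\Phi(W,u(t))$.

Let $A_n(t)$ be the set of pairs $(i,j)$ occurring in (\ref{Zn}). Each pair occurs once, since $j$ determines $l$. By (\ref{hoef}), almost surely,
\begin{equation}\label{dec}
\Z_n(t)=\Phi\big(S_n,u^{(n)}(t)\big)+n^{-3/2}U_{A_n(t)}(\pi h),\qquad t\in\Theta_k .
\end{equation}
The set $A_n(t)$ depends only on $(n_1,\dots,n_k)\in\{0,\dots,n-1\}^k$. By Proposition \ref{rest}, the last term of (\ref{dec}) tends to zero in probability, uniformly in $t$.

For the first term, Proposition \ref{lin} and Skorohod's representation theorem provide versions of $S_n$ that converge to $W$ almost surely. The convergence is uniform because $W$ is continuous. For these versions,
\[
\sup_{t\in\Theta_k}\big|\Phi(S_n,u^{(n)}(t))-\Z(t)\big|
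\le4k\|S_n-W\|_\infty+\sup_{\|u-u'\|_\infty\le1/n}|\Phi(W,u)-\Phi(W,u')|\longrightarrow0
\]
almost surely, since $\Phi(W,\cdot)$ is uniformly continuous on $[0,1]^{k+2}$. So the first term of (\ref{dec}) converges in distribution to $\Z$ for the uniform norm on $\Theta_k$. Both $\Z_n$ and $\Z$ vanish outside $\Theta_k$, and Slutsky's lemma completes the proof. \hfill$\Box$

\end{document}
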